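# THE WORST-CASE NUMBER OF LOCAL MINIMA IN THE SIMULTANEOUS ORTHOGONAL DIAGONALIZATION OF POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

Common principal components are estimated by minimizing the function $\Phi$ of Flury and Gautschi over the orthogonal group. For $k\ge2$ positive definite matrices of dimension $p\times p$, $p\ge2$, and any positive weights, we show that the largest possible number of inequivalent nondegenerate local minima of $\Phi$ is $\exp\Theta(p^2\log(2+k/p))$. Two matrices arbitrarily close to the identity can already produce $2^{cp^2}$ local minima, where $c>0$ is an absolute constant.

The proof encodes sequences of matrix additions and multiplications in a single pair of matrices. For $k=2$ and unit weights it has two further consequences. The minimum of $\Phi$ can be compared exactly with a given rational number in time $2^{O(p^2)}$, up to a polynomial in the input length, but not in time $2^{o(p^2/\log^4p)}$ if the exponential time hypothesis holds. The limiting minimum per copy, for many independent copies of one pair of matrices, cannot be approximated to prescribed accuracy by any algorithm.

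**Keywords**: diagonalization, common principal components, multimodal likelihood, computational complexity

## 1. THE PROBLEM

Several positive definite symmetric (p.d.s.) matrices $A_1,\dots,A_k$ of dimension $p\times p$ usually have no common basis of eigenvectors. Given weights $n_i>0$, Flury and Gautschi (1984) look instead for a matrix $B=(b_1,\dots,b_p)\in O(p)$ which minimizes

$$\Phi(B)=\prod_{i=1}^k\left[\frac{\det\operatorname{diag}(B^TA_iB)}{\det A_i}\right]^{n_i}.\tag{1.1}$$

We write $\Phi_0$ for the minimum. If the $A_i$ are sample covariance matrices of normal populations, with $n_i$ degrees of freedom, then $-\frac12\log\Phi$ is, up to a constant, the profile log-likelihood of the common principal component model (Flury 1984). With $\lambda_{ij}=b_j^TA_ib_j$, the stationary points are the solutions of the $q=p(p-1)/2$ equations

$$\sum_{i=1}^k n_i\left(\frac1{\lambda_{ij}}-\frac1{\lambda_{il}}\right)b_l^TA_ib_j=0\qquad(l<j).\tag{1.2}$$

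The FG-algorithm of Flury and Gautschi is a descent method, as are later algorithms (Browne and McNicholas 2014; de Vlaming and Slob 2021). It therefore matters how many local minima there are. Flury and Gautschi (1984, Section 4) studied $k=p=2$, found cases with two minima, and suggested $k$ different starts as a safeguard in general. We know of no later determination of the possible number for general $p$. For comparison, the likelihood equations of the two-sample Behrens–Fisher problem have $2p+1$ complex solutions (Buot, Hoşten and Richards 2007).

Call two orthogonal matrices *equivalent* if they differ only in the order and signs of their columns. Call a local minimum *nondegenerate* if its Hessian is positive definite. For almost all $(A_1,\dots,A_k)$ every local minimum is nondegenerate (Lemma 3). For fixed weights, let $\nu(p,k)$ be the largest possible number of inequivalent nondegenerate local minima.

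**Theorem 1**: *There are absolute constants $c,c'>0$ such that, for all $p\ge2$, $k\ge2$ and all positive weights,*

$$c\,p^2\log(2+k/p)\le\log\nu(p,k)\le c'p^2\log(2+k/p).\tag{1.3}$$

*More precisely:*

*(a) $\nu(p,k)\le\dfrac{4^q}{p!}\dbinom{kp+q}{q}$.*

*(b) Every neighborhood of $(I_p,\dots,I_p)$ contains a nonempty open set of $k$-tuples for which $\Phi$ has at least $2^{cp^2}$ inequivalent nondegenerate local minima.*

*(c) If $k\ge2p$, then $\nu(p,k)\ge(k/4p)^q$.*

The main part is (b) with $k=2$. In that case $\Phi$ depends on $B$ through only $2p$ quadratic forms, and yet the number of minima can be exponential in the full dimension of $O(p)$.

Many local minima do not by themselves exclude a fast method for finding the global one. The next theorem addresses this. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$.

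**Theorem 2**: *Let $k=2$ and $n_1=n_2=1$. Given rational p.d.s. matrices $A_1,A_2$ and a rational $\gamma$, of total bit length $\ell$, one can decide whether $\Phi_0\le\gamma$ in time $2^{O(p^2)}\ell^{O(1)}$. If ETH holds, this cannot be done in time $2^{o(p^2/\log^4p)}\ell^{O(1)}$.*

Finally, $A_i\otimes I_t$ is the covariance matrix of $t$ independent copies of a vector with covariance matrix $A_i$. Block diagonal choices of $B$ show that $\Phi_0$ is submultiplicative in $t$. Hence

$$\Phi_\infty(A_1,A_2)=\lim_{t\to\infty}\Phi_0(A_1\otimes I_t,A_2\otimes I_t)^{1/t}\tag{1.4}$$

exists and equals the infimum over $t$.

**Theorem 3**: *Let $n_1=n_2=1$. No algorithm, given rational p.d.s. matrices $A_1,A_2$ of arbitrary dimension and a positive rational tolerance, computes $\Phi_\infty(A_1,A_2)$ within that tolerance.*

The negative statements in Theorems 2 and 3 remain true for matrices within any fixed distance of the identity. They and Theorem 1(b) rest on one construction, which we give first.

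## 2. THE CONSTRUCTION

The construction works on two levels:

- On the inner level, a pair $A_1,A_2$ is made to represent the problem of choosing subspaces subject to orthogonality conditions.
- On the outer level, such subspaces are made to carry out a matrix computation.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix term $O(x)$ is bounded in the first norm, and a term $O_F(x)$ in the second. In this section all implied constants are absolute. $\operatorname{Re}$ denotes the entrywise real part.

### 2.1 The inner level

Partition $m\times m$-matrices into $r\times r$ blocks, the diagonal blocks being square. A *packing problem* consists of two real symmetric matrices $G$ and $C$ such that

- $G$ has identity matrices as diagonal blocks, and $\|G-I\|\le\frac12$;
- $C$ is block diagonal, and $\|C\|\le1$.

For real symmetric $L=\operatorname{diag}(L_1,\dots,L_r)$ with $0\le L\le I$, define the *value* and the *defect*

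$$v(L)=\operatorname{tr}CL,\qquad e(L)=\|L(G-I)L\|_F.\tag{2.1}$$

A *packing* is such a matrix which is a projection and has defect zero. It is thus a family of projections with $P_\alpha G_{\alpha\beta}P_\beta=0$ for $\alpha\ne\beta$.

Let $n_1,n_2\ge1$, and let $\delta>0$ be smaller than a suitable absolute constant. We build two matrices of dimension $p=2m$ as follows.

*step 1*: Put $V=G^{1/2}$. Let $\Delta$ be block diagonal with $\alpha$-th block $(\alpha/r)I$. Put $R=V\Delta V^{-1}$ and $E=V^{-1}CV^{-1}$.

*step 2*: Put

$$T=\begin{pmatrix}\delta R&-2I\\-\delta^3E&\delta R^T\end{pmatrix},\qquad\Omega=\frac1{\sqrt2}\begin{pmatrix}I&I\\\mathrm iI&-\mathrm iI\end{pmatrix}.\tag{2.2}$$

*step 3*: Write $\Omega T\Omega^*=W_1+\mathrm iW_2$ with $W_1,W_2$ real, and put $A_i=I+\delta^4n_i^{-1/2}W_i$.

The matrix $\Omega$ is unitary, and conjugating its entries exchanges its two block columns. It follows that $\Omega N\Omega^*$ is symmetric exactly if

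$$N=\begin{pmatrix}D&K\\Z&D^T\end{pmatrix},\qquad K=K^T,\quad Z=Z^T.\tag{2.3}$$

We call such complex matrices $N$ *admissible*. Since $T$ is admissible and $\|T\|\le3$, the $A_i$ are p.d.s. with $\|A_i-I\|\le3\delta^4$.

If $\delta$ is set to zero in (2.2), then $(W_1,W_2)$ consists of $m$ copies of a $2\times2$ pair whose eigenvectors meet at the angle $\pi/4$. We are therefore perturbing the configuration that Flury and Gautschi identified as the least favorable one.

We rescale $\Phi$ by the increasing transformation

$$f(B)=\frac{2\delta^{-8}\log\Phi(B)-\kappa}{4\delta^3},\qquad\kappa=2m+2\delta^3\operatorname{tr}E+\delta^6\|E\|_F^2.\tag{2.4}$$

**Lemma 1**: *There is a continuous map $B\mapsto L(B)$ into the real block diagonal matrices with $0\le L\le I$, constant on equivalence classes, with the following properties.*

*(a) If $f(B)\le2m$, then $e(L(B))=O(r\sqrt{\delta m})$ and $v(L(B))\ge-f(B)-O(rm\sqrt\delta)$.*

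*(b) For every packing $P$ there is a $B$ with $f(B)\le-v(P)+O(\delta m)$ and $L(B)=P+O_F(\delta\sqrt m)$.*

**Proof**: Let $\omega(B)$ be the sum of the squares of the off-diagonal elements of $B^TW_1B$ and $B^TW_2B$. Expanding the logarithms in (1.1) gives

$$\log\Phi(B)=\tfrac12\delta^8\omega(B)+O(\delta^{12}m).\tag{2.5}$$

Moreover $\omega(B)=\|T-N(B)\|_F^2$, where

$$N(B)=\Omega^*B\operatorname{diag}\big(B^T(W_1+\mathrm iW_2)B\big)B^T\Omega.$$

This matrix is admissible and normal, and $\|N(B)\|\le3$.

For any admissible normal $N$, the blocks $(1,1)$ and $(2,1)$ of $N^*N=NN^*$ read

$$D^*D+Z^*Z=DD^*+KK^*,\qquad K^*D+\bar DZ=ZD^*+D^TK^*.\tag{2.6}$$

Taking the trace of the first equation gives $\|Z\|_F=\|K\|_F$. (Such identities are a standard tool in normal approximation; see László (1994).) Define a complex symmetric $Y$ and a number $\rho\ge0$ by

$$Z=I-2VYV,\qquad\rho^2=\|D-\delta R\|_F^2+\|K+I\|_F^2.$$

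Since $\|K+2I\|_F^2+\|K\|_F^2=2\|K+I\|_F^2+2m$ and $\operatorname{tr}EZ=\operatorname{tr}E-2\operatorname{tr}CY$, we obtain the identity

$$\|T-N\|_F^2=\kappa+2\rho^2-4\delta^3\operatorname{tr}(C\operatorname{Re}Y).\tag{2.7}$$

For $N=N(B)$ the matrices $D,K,Z,Y$ are $O(1)$, and (2.5) yields

$$f(B)=\frac{\rho^2}{2\delta^3}-\operatorname{tr}(C\operatorname{Re}Y)+O(\delta m).\tag{2.8}$$

Let $Y_0$ be the block diagonal part of this $Y$. We define $L(B)$ by moving each eigenvalue of $\operatorname{Re}Y_0$ to the nearest point of $[0,1]$. Among all Hermitian matrices between $0$ and $I$, this is the one nearest to $\operatorname{Re}Y_0$ in the Frobenius norm. Continuity and invariance are clear.

To prove (a), put $\eta=r\sqrt{\delta m}$. By (2.8), $\rho=O(\delta^{3/2}\sqrt m)$. Inserting $D=\delta R+O_F(\rho)$ and $K=-I+O_F(\rho)$ in (2.6) gives

$$Z^*Z=I+O_F(\eta),\qquad R(Z-I)-(Z-I)R^T=O_F(\rho/\delta).$$

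In terms of $Y$, these relations say

$$\operatorname{Re}Y=Y^*GY+O_F(\eta),\qquad\Delta Y-Y\Delta=O_F(\sqrt{\delta m}).\tag{2.9}$$

Distinct eigenvalues of $\Delta$ differ by at least $1/r$, so $Y=Y_0+O_F(\eta)$. We insert this in the first relation and separate diagonal from off-diagonal blocks:

$$\operatorname{Re}Y_0=Y_0^*Y_0+O_F(\eta),\qquad Y_0^*(G-I)Y_0=O_F(\eta).\tag{2.10}$$

Thus $U=I-2Y_0$ satisfies $U^*U=I+O_F(\eta)$, and by the polar decomposition it differs from a unitary matrix by $O_F(\eta)$. Since $\operatorname{Re}Y_0=(2I-U-U^*)/4$, it follows that

$$L(B)=\operatorname{Re}Y_0+O_F(\eta)=Y_0Y_0^*+O_F(\eta).$$

The last step uses the complex conjugate of the first relation in (2.10). The second relation now gives $e(L(B))=O(\eta)$. Also

$$v(L(B))=\operatorname{tr}(C\operatorname{Re}Y)+O(\eta\sqrt m),$$

and (2.8) completes the proof of (a).

To prove (b), note that $PGP=P$. Therefore $Q=VPV$ is an orthogonal projection, and $RQ=V\Delta PV$ is symmetric. With $Q'=I-Q$ we get $Q'RQ=0$, so that

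$$R=R_1+R_2+R_3,\qquad R_1=QRQ=R_1^T,\quad R_2=QRQ',\quad R_3=Q'RQ'.$$

Consider the real admissible matrix

$$N_1=\begin{pmatrix}\delta R_1&-Q\\-Q&\delta R_1\end{pmatrix}+\begin{pmatrix}\delta R_3&-(Q'-\delta^2R_3R_3^T)^{1/2}\\(Q'-\delta^2R_3^TR_3)^{1/2}&\delta R_3^T\end{pmatrix}.$$

The two summands act on orthogonal subspaces. The first is symmetric. The second is orthogonal on its subspace, being the dilation of Halmos (1950). Hence $N_1$ is normal. Put

$$N_0=\begin{pmatrix}0&-I\\I-2Q&0\end{pmatrix},\qquad\Xi=\frac12\begin{pmatrix}0&R_2-R_2^T\\R_2-R_2^T&0\end{pmatrix}.$$

Multiplication shows that $\Xi N_0-N_0\Xi=\operatorname{diag}(R_2,R_2^T)$. The matrix $\Xi$ is skew-symmetric and commutes with the exchange of the two blocks. Therefore

$$N=e^{\delta\Xi}N_1e^{-\delta\Xi}=\begin{pmatrix}\delta R&-I\\I-2Q&\delta R^T\end{pmatrix}+O(\delta^2)$$

is again admissible and normal. It has $\rho=O(\delta^2\sqrt m)$ and $Y=P+O(\delta^2)$, so by (2.7)

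$$\|T-N\|_F^2=\kappa-4\delta^3v(P)+O(\delta^4m).\tag{2.11}$$

The real and imaginary parts of the symmetric normal matrix $\Omega N\Omega^*$ commute. Let $B\in O(p)$ diagonalize both. Then

$$\|T-N\|_F^2=\omega(B)+\|N-N(B)\|_F^2.$$

With (2.5) and (2.11) this gives the bound on $f(B)$. By (2.7), $\omega(B)\ge\kappa-O(\delta^3m)$, and so $\|N-N(B)\|_F^2=O(\delta^3m)$. This gives the bound on $L(B)-P$ and proves the lemma.

### 2.2 The outer level

A *program* of length $s\ge2$ takes a real $d\times d$-matrix $X_1=X$ and computes $X_2,\dots,X_s$ by steps

$$X_w=H_0+X_uH_1+H_2X_v+X_uH_3X_v\qquad(0\le u,v<w,\ u\ne v).\tag{2.12}$$

The indices $u,v$ and the constant matrices $H_0,\dots,H_3$ depend on the step. The symbol $X_0$ is a placeholder, allowed only in terms with zero coefficient. We associate with the program the function

$$h(X)=\sum_{w=1}^s\|X_w\|_F^2.$$

Any $X_w$ with $w\ge2$ can be multiplied by a positive scalar without changing the other results, by adjusting the constants.

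The next lemma transfers the sublevel sets of $h$ to $\Phi$. Encoding equations by incidences of subspaces is a familiar idea (see, e.g., Reineke (2013)). What we need is that the dimension stays proportional to $d$.

**Lemma 2**: *Let a program, weights $n_1,n_2\ge1$ and $\varepsilon>0$ be given, and put $p=2(5s-1)d$. There are p.d.s. $p\times p$-matrices $A_1,A_2$ with $\|A_i-I\|\le\varepsilon$, numbers $\gamma_0<\gamma_1$, and a continuous map $B\mapsto X(B)$ on $\{\Phi\le\gamma_1\}$, constant on equivalence classes, such that:*

*(a) $h(X(B))\le1$ whenever $\Phi(B)\le\gamma_1$.*

*(b) If $h(X)\le1/(200s)$, there is a $B$ with $\Phi(B)\le\gamma_0$ and $\|X(B)-X\|_F\le\varepsilon$.*

*For rational data one can take $\log(1/\delta)$ polynomial in their bit length, and $\log(\gamma_1/\gamma_0)=0.06\,\delta^{11}$.*

**Proof**: We form a packing problem with one block of size $2d$ for each $w=0,\dots,s$, and one block of size $3d$ for each $w=2,\dots,s$. Thus $r=2s$ and $m=(5s-1)d$. In these blocks we consider the column spaces of

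$$S_w=\begin{pmatrix}I\\X_w^T\end{pmatrix},\qquad S_w'=\begin{pmatrix}I\\X_w'\\X_w''\end{pmatrix}.\tag{2.13}$$

Step (2.12) is expressed by the three equations

$$X_w'=X_v,\qquad X_w''=X_w,\qquad X_w''=H_0+X_uH_1+H_2X_w'+X_uH_3X_w'.\tag{2.14}$$

Each has the form $S^TJS_w'=0$ with a constant $2d\times3d$-matrix $J$, where $S$ is $S_v$, $S_w$ and $S_u$, respectively. These belong to three different blocks. We put $\tau J$ and its transpose in the corresponding off-diagonal blocks of $G$, and zero in the remaining ones. If $M\ge1$ bounds the norms of all constants of the program, a small constant multiple of $1/(Ms)$ serves as $\tau$ and ensures $\|G-I\|\le\frac12$.

Let $\Pi$ be the projection on the first $d$ coordinates of every block, and put $C=2\Pi-I$. For $0\le L\le I$,

$$rd-v(L)=\operatorname{tr}\Pi-2\operatorname{tr}\Pi L+\operatorname{tr}L\ge\|L-\Pi\|_F^2,\tag{2.15}$$

with equality for projections. We apply Lemma 1, and let $\gamma_0$ and $\gamma_1$ be the levels of $\Phi$ at which $f=-rd+0.02$ and $f=-rd+0.05$.

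Suppose $\Phi(B)\le\gamma_1$. For small $\delta$, Lemma 1(a) and (2.15) give $\|L(B)-\Pi\|_F\le\frac14$. The leading $d\times d$-submatrix of each block $L_\alpha$ then has an inverse of norm at most $\frac43$. Multiplying the first $d$ columns of $L_\alpha$ on the right by this inverse produces matrices of the form (2.13). We define $X(B)$ as the matrix $X_1$ so obtained.

The squared Frobenius norms of all the matrices $X_w,X_w',X_w''$ read off in this way add up to at most $\frac19$. These matrices satisfy (2.14) with errors at most $2e(L(B))/\tau$. By induction on $w\ge1$, they differ from the exact results of the program on input $X(B)$ by at most $(O(M))^se(L(B))/\tau$, as long as this quantity is below $1$. This proves (a) for small $\delta$.

Now let $h(X)\le1/(200s)$, and run the program with $X_0=0$. The projections on the column spaces of (2.13) form a packing $P$. The projection on the column space of $\binom IF$ has squared Frobenius distance

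$$2\operatorname{tr}\big[F^TF(I+F^TF)^{-1}\big]\le2\|F\|_F^2$$

from the projection on the first $d$ coordinates. Hence

$$rd-v(P)\le2(s+1)h(X)\le0.015.$$

Lemma 1(b) gives a $B$ with $\Phi(B)\le\gamma_0$ and $X(B)=X+O_F(\delta\sqrt m)$. This proves (b).

All conditions imposed on $\delta$ hold with $\log(1/\delta)$ polynomial in $s$, $\log d$, $\log M$ and $\log(1/\varepsilon)$. The value of $\gamma_1/\gamma_0$ follows from (2.4). This proves the lemma.

## 3. THE NUMBER OF LOCAL MINIMA

### 3.1 Nondegeneracy and the upper bound

**Lemma 3**: *For Lebesgue almost all $(A_1,\dots,A_k)$, every local minimum of $\Phi$ is nondegenerate.*

**Proof**: Put $F_i=B^TA_iB$. Partition the indices $j$ into classes according to the vector $(\lambda_{1j},\dots,\lambda_{kj})$. If $l$ and $j$ are in the same class, rotating $b_l$ and $b_j$ by an angle $\varphi$ changes $\lambda_{il}\lambda_{ij}$ into $\lambda_{ij}^2-(F_i)_{lj}^2\sin^22\varphi$. At a local minimum, therefore, all $(F_i)_{lj}$ vanish. If $l$ and $j$ are in different classes, (1.2) is a nontrivial linear equation for the $k$ numbers $(F_i)_{lj}$.

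For a fixed partition with fewer than $p$ classes, the tuples $(B,F_1,\dots,F_k)$ satisfying these conditions form a manifold of dimension at most

$$q+k(p-1)+(k-1)q<k(p+q).$$

The space of tuples $(A_1,\dots,A_k)$ has dimension $k(p+q)$, so the image of this manifold has measure zero.

On the open set where there are $p$ classes, the left sides of (1.2) define a submersion in the variables $(A_1,\dots,A_k,B)$. By the parametric form of Sard's theorem, zero is a regular value in $B$ for almost every fixed $(A_1,\dots,A_k)$. This proves the lemma.

We now prove Theorem 1(a). Introduce $kp$ unknowns $t_{ij}$, and consider the system

$$B^TB=I,\qquad t_{ij}\,b_j^TA_ib_j=n_i,\qquad\sum_i(t_{ij}-t_{il})\,b_l^TA_ib_j=0\quad(l<j).\tag{3.1}$$

It has $p^2+kp$ equations and as many unknowns. Every nondegenerate stationary point of $\Phi$ gives a nonsingular solution. In $(B,t)$, the first $p+q$ equations have bidegree $(2,0)$, and the other $kp+q$ have bidegree at most $(2,1)$.

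By the multihomogeneous Bézout theorem (Morgan and Sommese 1987), the number of isolated complex solutions is at most the coefficient of $x^{p^2}y^{kp}$ in $(2x)^{p+q}(2x+y)^{kp+q}$. This coefficient is $2^{p^2}\binom{kp+q}q$. Each equivalence class has $2^pp!$ elements, and (a) follows.

### 3.2 Matrices close to the identity

We need a program of bounded length on $d\times d$-matrices in which a number of signs proportional to $d^2$ can be chosen independently. The exponents below come from Strassen's (1987) degeneration of matrix multiplication into independent scalar products. Obtaining real solutions from a binomial limit is Viro's method (see Sturmfels (1994)). Rows and columns are numbered $0,\dots,d-1$.

**Lemma 4**: *There is a real $d\times d$-matrix $H$ for which the system*

$$X_{ij}=0\quad(i+j\ge d),\qquad(X^2)_{il}=H_{il}\quad(i+l<d)\tag{3.2}$$

*has at least $2^{d^2/6}$ isolated real solutions.*

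**Proof**: Put $a(i,j)=2ij+(j-d+1)^2$. Then

$$a(i,j)+a(j,l)=(i+j+l-d+1)^2+a'(i,l),$$

where $a'(i,l)$ does not depend on $j$. For $\epsilon>0$ take $H_{il}=\epsilon^{a'(i,l)}$, and substitute $X_{ij}=\epsilon^{a(i,j)}x_{ij}$. The quadratic equations become

$$\sum_j\epsilon^{(i+j+l-d+1)^2}x_{ij}x_{jl}=1\qquad(i+l<d).\tag{3.3}$$

Identify the unknown $x_{ij}$, $i+j<d$, with the triple $\theta=(i,j,l)$ of nonnegative integers having sum $d-1$. Let $\sigma$ be the cyclic shift of triples. At $\epsilon=0$, the system (3.3) says that $x_\theta x_{\sigma\theta}=1$ for every $\theta$.

We get a solution by giving all $x_\theta$ in each orbit of $\sigma$ a common value $+1$ or $-1$. The Jacobian on an orbit is $\pm(I+\sigma)$, which is nonsingular because $\sigma^3=I$. There are $d(d+1)/2$ triples, and hence at least $d^2/6$ orbits. By the implicit function theorem, all these solutions persist as distinct nonsingular solutions for small $\epsilon>0$. This proves the lemma.

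We now prove Theorem 1(b). Multiplying all weights by a common factor does not affect the local minima, so assume $n_1,n_2\ge1$.

By scaling $H$ we can arrange that the solutions found in Lemma 4 satisfy $\|X\|_F^2\le1/3600$. Surround them by disjoint closed balls, each containing no other solution of (3.2). Let $\Lambda$ be diagonal with elements $\lambda^{i-d/2+1/4}$, where $\lambda>1$, and consider the program of length $6$

$$\begin{gathered}X_2=\vartheta X\Lambda,\qquad X_3=\vartheta^{-1}\Lambda X_2,\qquad X_4=\vartheta\Lambda^{-1}X,\qquad X_5=\vartheta X\Lambda^{-1},\\X_6=\vartheta^{-2}X_4X_5-\Lambda^{-1}H\Lambda^{-1}.\end{gathered}\tag{3.4}$$

For every $\vartheta>0$ we have

$$(X_3)_{ij}=\lambda^{i+j-d+1/2}X_{ij},\qquad(X_6)_{il}=\lambda^{d-1/2-i-l}(X^2-H)_{il}.$$

The residuals of (3.2) appear here with factors at least $\lambda^{1/2}$, and all other entries with factors at most $\lambda^{-1/2}$. Choose $\lambda$ large and then $\vartheta$ small. Then $h>1$ on the boundaries of the balls, and $h\le1/1200$ at their centers.

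Apply Lemma 2 with $\varepsilon$ smaller than the radii, and put $A_3=\dots=A_k=I$. The dimension is $p=58d$. For each ball let $\mathcal S$ be the set of $B$ with $\Phi(B)\le\gamma_1$ and $X(B)$ in that ball. These sets are compact, disjoint, and closed under equivalence. By Lemma 2(a) they are relatively open in $\{\Phi\le\gamma_1\}$. By Lemma 2(b) each contains a point with $\Phi\le\gamma_0$.

Perturb the $A_i$ so that the conclusion of Lemma 3 holds and $\Phi$ changes everywhere by less than $(\gamma_1-\gamma_0)/2$. At a minimizer of the new function on $\mathcal S$, the old function is smaller than $\gamma_1$. Such a point is interior to $\mathcal S$, and is therefore a local minimum. We obtain at least $2^{d^2/6}$ inequivalent nondegenerate local minima.

It remains to treat the other dimensions. Let $\nu_0(p)$ be the largest number of such minima that occurs in every neighborhood of $(I_p,\dots,I_p)$. We show that $\nu_0(p+1)\ge\nu_0(p)$.

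Border $A_1$ with a new diagonal element $1+\varepsilon$, and the other $A_i$ with $1$. Near $\operatorname{diag}(B,1)$ use exponential coordinates, and let $\xi\in\mathbb R^p$ be the coordinates which mix the last column with the others. Changing the sign of the last row and column shows that $\Phi$ is even in $\xi$. The first derivatives in $\xi$ and the mixed second derivatives therefore vanish at $\xi=0$.

If all the original $A_i$ equal $I_p$, the quadratic term of $\log\Phi$ in $\xi$ is $n_1\varepsilon^2\xi^T\xi/(1+\varepsilon)$. It remains positive definite, uniformly in $B$, when the $A_i$ are close enough to $I_p$. Thus inequivalent nondegenerate minima extend to inequivalent nondegenerate minima.

For $p=2$, formula (4.11) of Flury and Gautschi (1984), with the angle $\pi/4$ between the eigenvectors, reads

$$\log\Phi=n_1\log(1+r_1y/4)+n_2\log(1+r_2(1-y)/4),\qquad y=\sin^22\varphi.$$

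Here $r_i=(d_i-1)^2/d_i$, where $d_i$ is the condition number of $A_i$. Choose $r_1,r_2>0$ arbitrarily small so that the values at $y=0$ and $y=1$ agree. Strict concavity in $y$ makes both $\varphi=0$ and $\varphi=\pi/4$ nondegenerate minima. Altogether,

$$\nu_0(p)\ge\max\big(2,\ 2^{\lfloor p/58\rfloor^2/6}\big)\ge2^{cp^2}.\tag{3.5}$$

Nondegenerate minima persist under small changes of the $A_i$, so (b) is proved.

### 3.3 Many matrices

Let $k\ge2p$, and take $x_1,\dots,x_k\in\mathbb R^p$ such that any $p$ of them are linearly independent. We construct orthogonal matrices column by column. Given $b_1,\dots,b_{j-1}$, select $p-j$ of the $x_i$ which together with these columns span a hyperplane, and let $b_j$ be a unit normal.

A proper subspace contains at most $p-1$ of the $x_i$. Hence there are at least $(k-p+1)^{p-j}$ ordered selections, and at most $(p-1)^{p-j}$ of them give the same hyperplane. Since $p!\le2^q$, we obtain at least

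$$(k/2p)^q/p!\ge(k/4p)^q$$

inequivalent matrices $B^0$. Each is an isolated solution of those equations $x_i^Tb_j=0$ which it satisfies.

For $A_i=\epsilon I+x_ix_i^T$, the function $\Phi$ is proportional to

$$\prod_{i,j}\big(\epsilon+(x_i^Tb_j)^2\big)^{n_i}.$$

On a small closed ball around $B^0$, the factors with $x_i^Tb_j^0\ne0$ lie between positive constants independent of $\epsilon\le1$. The other factors are smallest at $B^0$. At each boundary point at least one of them exceeds a positive constant independent of $\epsilon$ and of the point. Thus $\Phi(B)/\Phi(B^0)\to\infty$ uniformly on the boundary as $\epsilon\to0$.

For small $\epsilon$, every ball therefore contains a local minimum, and this remains so after a small perturbation as in Lemma 3. If the balls are small enough, these minima are inequivalent. This proves (c).

The upper bound in (1.3) follows from (a) and $\binom{kp+q}q\le[e(1+kp/q)]^q$. The lower bound follows from (b) when $k\le16p$, and from (c) otherwise. This completes the proof of Theorem 1.

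## 4. THE COST OF FINDING THE GLOBAL MINIMUM

### 4.1 Proof of Theorem 2

We have $\Phi_0\le\gamma$ exactly if the equations

$$B^TB=I,\quad y_0=1,\quad y_j=y_{j-1}(b_j^TA_1b_j)(b_j^TA_2b_j),\quad y_p+z^2=\gamma\det A_1\det A_2$$

have a real solution. Summing the squared residuals gives one equation of degree at most $10$ in $O(p^2)$ unknowns. Real solvability of an equation of bounded degree in $n$ unknowns can be decided in time $2^{O(n)}$ times a polynomial in the bit length (Renegar 1992). This proves the first statement.

For the second we use positive one-in-three satisfiability. An instance consists of $n$ equations $z_a+z_b+z_c=1$ in unknowns with values $0$ or $1$. Under ETH it cannot be decided in time $2^{o(n)}$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the linear size reduction of Schaefer (1978).

Let $d=\Theta(\sqrt n)$ be a power of two with $d^2/4\ge3n$. An *array* is a $d\times d$-matrix which vanishes outside its leading $d/2\times d/2$ corner. Assign the $3n$ occurrences of the unknowns to different positions of this corner. Let $\pi$ permute the occurrences of each unknown cyclically, and let $\sigma$ do the same for the three positions of each equation. Both fix the unused positions. The instance is solvable exactly if there is an array $U$ with

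$$U\circ U=U,\qquad\pi U=U,\qquad U+\sigma U+\sigma^2U=J.\tag{4.1}$$

Here $\circ$ is the entrywise product and $J$ is the indicator of the positions used. If all residuals in (4.1) are at most $1/20$ in absolute value, each entry of $U$ is within $1/10$ of $0$ or $1$, and rounding gives an exact solution.

We compute these residuals approximately by a short program. Let $0<\epsilon<1$. Multiplication of each entry $X_{ij}$ by $\epsilon^{\pm2ij}$ is the composition of the $\log_2d$ maps

$$X\mapsto(I-\Pi_b)X+\Pi_bX\operatorname{diag}_j\big(\epsilon^{\pm2^{b+1}j}\big),$$

where $\Pi_b$ selects the rows whose $b$-th binary digit is $1$. Since

$$(j-i-l)^2=i^2+j^2+l^2+2il-2ij-2jl,$$

$O(\log d)$ steps suffice to compute from $U$ and $W$ the matrices

$$U'_{ij}=\sum_l\epsilon^{(j-i-l)^2}U_{il},\quad W'_{jl}=\sum_i\epsilon^{(j-i-l)^2}W_{il},\quad Z_{il}=\sum_j\epsilon^{(j-i-l)^2}U'_{ij}W'_{jl}.\tag{4.2}$$

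These are polynomials in $\epsilon$. For arrays $U$ and $W$, the value of $Z$ at $\epsilon=0$ is $U\circ W$.

Regard the positions of an array as binary strings. By the theorem of Beneš (1965), every permutation of them is a product of $O(\log d)$ permutations, each of which exchanges some pairs of strings differing in one fixed digit. The factorization can be found in polynomial time. Each factor acts as

$$U\mapsto U+W\circ(\tilde U-U),$$

where $W$ is a constant array of zeros and ones, and $\tilde U$ arises from $U$ by a permutation of rows or of columns. Using (4.2) for every entrywise product, we obtain a program of length $s=O(\log^2d)$ for approximate residuals of (4.1).

Put $\vartheta=1/(30sd)$. Let the program take as $U$ the corner of $X/\vartheta$, and let its three final results be $40$ times the residuals. Choose $\epsilon$ so that each final result has Frobenius error at most $\vartheta$ whenever $\|X\|_F\le1$. Scale the intermediate results so that, for such $X$, they contribute at most $\vartheta^2$ to $h$.

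Polynomially many bits suffice for these choices. Indeed, the program has degree at most two in $X$, it uses (4.2) only $O(\log d)$ times, and the exponents of $\epsilon$ in its constants are $O(d^2)$.

If $U$ solves (4.1), then

$$h(\vartheta U)\le\vartheta^2(d^2/4+4)\le1/(200s).$$

Conversely, if $h(X)\le1$, the true residuals are at most $(1+\vartheta)/40\le1/20$, and the instance is solvable. Lemma 2 therefore gives $\Phi_0\le\gamma_0$ for solvable instances, and $\Phi_0>\gamma_1$ for the others.

Near the identity, a change of norm $x$ in the $A_i$ changes $\log\Phi$ by $O(px)$. We can thus round the $A_i$ to polynomially many bits and choose a rational $\gamma$ separating the two cases, all in polynomial time. Finally $p=O(d\log^2d)$ and $p\ge d$, so $p^2/\log^4p=O(n)$. This proves Theorem 2.

### 4.2 Proof of Theorem 3

A *game* consists of finite sets $\mathcal X$ of questions and $\mathcal A$ of answers, a probability distribution $\mu$ on $\mathcal X^2$, and a division of the quadruples $(x,y,a,b)$ with $\mu(x,y)>0$ into winning and losing ones. We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen (2020) in the following form. There is an algorithm which assigns a game to every Turing machine in such a way that:

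(i) If the machine halts, there are complex orthogonal projections $P_{xa}$ of some finite dimension with $\sum_aP_{xa}=I$ for all $x$, and $P_{xa}P_{yb}=0$ for all losing quadruples.

(ii) If it does not halt, then for every $t$ and all real positive semidefinite $t\times t$-matrices $E_{xa}$ with $\sum_aE_{xa}\le I$,

$$\frac1t\sum_{\text{winning}}\mu(x,y)\operatorname{tr}E_{xa}E_{yb}\le\frac12.\tag{4.3}$$

Statement (i) is their perfect projective and consistent strategy, restricted to the support of its state. Statement (ii) is their soundness bound, applied to a maximally entangled state.

We pass from the game to a graph as in Mančinska, Roberson and Varvitsiotis (2016); see also Mančinska, Spaas and Spirig (2025). The vertices are the pairs $(x,a)$, omitting those for which $(x,x,a,a)$ is losing. Two vertices are adjacent if they have the same question, or if they form a losing quadruple in either order. Let $r$ be the number of vertices. We may assume $r\ge1$, since otherwise (i) shows that the machine does not halt.

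Take blocks of size $1$, let $G-I$ be the adjacency matrix divided by $2r$, and put $C=I$. Let $A_1,A_2$ be the matrices of Section 2.1. The packing problem $(G\otimes I_t,C\otimes I_t)$ has $r$ blocks of size $t$. For the same $\delta$ it produces exactly $A_1\otimes I_t$ and $A_2\otimes I_t$, with $t\kappa$ in place of $\kappa$. If $f_t$ is its function (2.4), then

$$f_\infty:=\inf_t\frac{\min f_t}t=\frac{2\delta^{-8}\log\Phi_\infty-\kappa}{4\delta^3}.\tag{4.4}$$

Call a quantity *small* if its absolute value is at most $\sqrt\delta$ times a number computable from the game and independent of $t$. For this purpose traces are divided by $t$, and matrices are measured by their Frobenius norm divided by $\sqrt t$.

Suppose that the machine halts. Write the projections in (i) as real matrices of twice their dimension, and call the new dimension $t$. They form a packing of value $t|\mathcal X|$. By Lemma 1(b), $f_\infty\le-|\mathcal X|$ up to a small error.

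Suppose that it does not halt. Fix $t$, and let $B$ minimize $f_t$. Since $0$ is a packing, the hypothesis of Lemma 1(a) holds. Let $L_{xa}$ be the blocks of $L(B)$, with $L_{xa}=0$ for omitted pairs. Then $L_{xa}L_{yb}$ is small for adjacent vertices. For $M_x=\sum_aL_{xa}$ we have

$$M_x^2-M_x\le\sum_{a\ne b}L_{xa}L_{xb}.$$

Compressing this inequality to the eigenspaces of $M_x$ with eigenvalues above $1$ shows that the positive part $(M_x-I)_+$ is small. Put

$$J_x=\big(I+(M_x-I)_+\big)^{-1/2},\qquad E_{xa}=J_xL_{xa}J_x,\qquad E_x=\sum_aE_{xa}.$$

Then $E_x\le I$, and $E_{xa}-L_{xa}$ is small.

Let $g=\sum_x(1-t^{-1}\operatorname{tr}E_x)$. From $\operatorname{tr}(I-E_x)(I-E_y)\ge0$ we get $t^{-1}\operatorname{tr}E_xE_y\ge1-2g$. The losing quadruples contribute only a small amount to these traces, so (4.3) gives $g\ge\frac14$ up to a small error. Hence $v(L(B))/t\le|\mathcal X|-\frac14$, and by Lemma 1(a) $f_\infty\ge-|\mathcal X|+\frac14$, both up to small errors.

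We can therefore compute a rational $\delta$ for which $f_\infty\le-|\mathcal X|+\frac1{16}$ if the machine halts, and $f_\infty\ge-|\mathcal X|+\frac3{16}$ if it does not. A change of norm $x$ in the $A_i$ changes $\log\Phi_\infty$ by $O(rx)$, so half of this gap survives a computable rounding to rational matrices. By (4.4), an algorithm for approximating $\Phi_\infty$ would decide the halting problem. This proves Theorem 3.

## 5. REMARKS

1. The set in Theorem 1(b) is open. If the population covariance matrices lie in it, and the degrees of freedom grow in proportion to the weights, then the likelihood has at least $2^{cp^2}$ local maxima with probability tending to one. These populations need not satisfy the common principal component model.

2. All results concern the worst case. They do not determine the typical number of local maxima for samples from a population which satisfies the model.

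3. Every local minimum solves (1.2), so the FG-algorithm with its default inner start does not move away from it (Flury and Gautschi 1984, Remark 3).

4. The constant in (3.5) is very small, and we have not tried to improve it. Theorem 1 determines the order of $\log\nu(p,k)$ only. When $k/p\to\infty$, parts (a) and (c) also give the leading term, $\log\nu\sim q\log(k/p)$. The matrices used for (c) have very large condition numbers, unlike those used for (b).

5. The minima in Section 3.2 are very shallow, and the reduction in Section 4.1 requires $\Phi_0$ to polynomially many digits. Theorem 2 says nothing about coarse approximations. We do not know whether its factor $\log^4p$ can be removed.

6. Since $\Phi_0$ can be approximated to any accuracy, Theorem 3 implies that $\Phi_\infty<\Phi_0$ for some pairs arbitrarily close to the identity. For sufficiently many independent copies of such a pair, the best common axes must mix the copies. No computable function of the data and the tolerance bounds the number of copies needed to approach the limit (1.4).
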